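\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,times,hyperref}

\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\lo}{lo}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\cH}{\mathcal H}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\Prec}{\mathrm{PREC}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{CO}[theorem]{Corollary}
\newtheorem{LE}[theorem]{Lemma}
\newtheorem{DE}[theorem]{Definition}
\newtheorem{claim}{Claim}
\newtheorem*{claim*}{Claim}
\newtheorem*{FT}{Flatness Theorem}
\newtheorem*{ET}{Expander Theorem}
\newtheorem*{DT}{Disperser Theorem}
\newenvironment{cproof}{\begin{proof}[Proof of Claim]\renewcommand{\qedsymbol}{$\Diamond$}}{\end{proof}}

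\title{A sharp threshold for the precision of dyadic linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dyadic solution to a linear program can be found in polynomial time, but finding one with the fewest bits after the binary point is NP-hard. We ask how close to the fewest one can get. For programs in $n$ variables there is a sharp threshold at $\log_2 n$ bits. Estimating the least precision to within $\lceil\log_2 n\rceil+1$ bits is in $\NP\cap\coNP$. Estimating it to within $(1-\epsilon)\log_2 n$ bits is NP-hard, and the problem stays intractable up to $\log_2 n-O(\log\log n)$ bits unless NP has subexponential-time algorithms. The lower bounds come from a deterministic reduction from 3-SAT that excludes all denominators up to $t$ with a number of variables that is linear in $t$. Above the threshold the problem is a lattice problem: a solution with $O(\log n)$ superfluous bits can be found in polynomial time if and only if shortest vectors can be approximated within a polynomial factor in polynomial time.
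\end{abstract}

\section{Introduction}

The \emph{denominator} of a rational vector $x$ is the least positive integer $\tau$ for which $\tau x$ is integral. Fix a prime $p$. Following Abdi, Cornu\'ejols, Guenin and Tun\c{c}el~\cite{ACGT}, we call $x$ \emph{$p$-adic}, or \emph{dyadic} when $p=2$, if its denominator is a power $p^k$. We call $k$ the \emph{precision} of $x$. For a dyadic vector, this is the number of bits needed after the binary point.

Let $A\in\Z^{m\times n}$ and $b\in\Z^m$. It is shown in~\cite{ACGT} that one can decide in polynomial time whether $Ax\le b$ has a $p$-adic solution, and find one if so. That paper also introduces the least precision
\[
\xi_p(A,b):=\min\{k\in\Z_{\ge0}: Ax\le b\text{ has a $1/p^k$-integral solution}\},
\]
bounds it in terms of $n$ and $\|A\|_\infty$, and observes that computing it is NP-hard. A worst-case bound can be far from the truth on a given instance. For example, the algorithm of~\cite{ACGT} rounds a central point, so on the system $0\le Nx\le 1$ it spends about $\log_p N$ digits although $0$ is feasible.

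Define the \emph{excess} of a $p$-adic solution to be its precision minus $\xi_p(A,b)$. How small an excess can an efficient algorithm guarantee? Can the guarantee be independent of the entries of $A$ and $b$? Is there a short proof that a solution has nearly the least precision? To our knowledge these questions have not been studied.

For a function $g\ge0$, let $\Prec_p[g]$ be the following promise problem. We are given a system $Ax\le b$ in $n$ variables that has a $p$-adic solution, and an integer $k\ge0$ in unary. We must answer \textsc{yes} if $\xi_p(A,b)\le k$, and \textsc{no} if $\xi_p(A,b)>k+g(n)$. Our main result is that the nature of this problem changes at $g(n)=\log_p n$, within a window of width $O(\log\log n)$. Table~\ref{table} summarizes the results. There and below, $\mathrm{SUBEXP}:=\bigcap_{\delta>0}\mathrm{DTIME}(2^{s^\delta})$ for inputs of length $s$, and $\mathrm{NSUBEXP}$ is its nondeterministic analogue. The shortest vector problem is abbreviated SVP.

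\begin{table}[htb]
\centering
\begin{tabular}{l|l|l}
task & error in digits & status\\ \hline\hline
estimate $\xi_p$ & $(1-\epsilon)\log_p n$ & NP-hard\\
estimate $\xi_p$ & $\log_p n-c\log_p\log_2 2n$ & not in P for some $c$, unless $\NP\subseteq\mathrm{SUBEXP}$\\
estimate $\xi_p$ & $\lceil\log_p 2n\rceil$ & in $\NP\cap\coNP$\\ \hline
find a solution & $O(\log n)$ & equivalent to SVP within $n^{O(1)}$\\
find a solution & $O(n\log\log n/\log n)$ & polynomial time
\end{tabular}
\caption{\small Approximating the least precision of a system in $n$ variables.}\label{table}
\end{table}

The closest algorithmic result is due to Dadush, Eisenbrand and Rothvoss~\cite{DER}. For $t\ge5(n+1)$, they find a $1/t$-integral point in a convex body, or conclude that it has no integral point, in time $2^{O(n)}$. Finding a point of small denominator in a cube is the problem of simultaneous Diophantine approximation, whose hardness and relation to SVP are known~\cite{Lagarias,Martin}. Del Pia~\cite{DelPia} has shown that a different promise version of integer programming, over polytopes of Chv\'atal rank one, is as hard as lattice problems.

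The closest hardness result is that of Hair and Sahai~\cite{HS}. For each fixed $\epsilon>0$, they prove that $\ell_1$-SVP and the minimum distance of a code are NP-hard to approximate within $n^{1-\epsilon}$. The first row of Table~\ref{table} can also be deduced from their theorem, under Turing reductions, by the argument of Section~\ref{sec-converse}. The second row requires a gap of $n/(\log n)^{O(1)}$, which hardness for each fixed $\epsilon$ does not provide. Our reduction uses neither their theorem nor the PCP theorem.

In Section~\ref{sec-found}, we certify lower bounds on $\xi_p(A,b)$. The point is that when a large dilate of a polyhedron has no integral point, Lenstra's algorithm~\cite{Lenstra} never needs to branch. Its search tree is a path, and the path is the certificate.

In Section~\ref{sec-alg}, we make this argument algorithmic. An algorithm for SVP with factor $\gamma$ yields excess $2\log_p\gamma+O(\log n)$. Conversely, excess $g$ yields an algorithm for SVP with factor $2\sqrt n\,p^g$. These two sections use established tools from the geometry of numbers.

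In Section~\ref{sec-hard}, which is the main technical contribution, we prove the lower bounds. From a formula of size $s$ and any integer $t$, we build a system in $t\cdot s^{O(1)}$ variables. It has a $0,1$ solution if the formula is satisfiable, and no solution of denominator at most $t$ otherwise.

Section~\ref{sec-concl} contains an extension and some open questions. The results that we quote are stated in Appendix~\ref{sec-primer}.

\section{Foundational results}\label{sec-found}

We first describe a way to lower the dimension of an integer program while keeping its data small. We then combine it with the Flatness Theorem.

\subsection{Charts and thin directions}

Let $P:=\{x\in\R^n:Ax\le b\}$, and let $\sigma$ be the encoding size of $(A,b)$. Choose an integer $N\ge1$, of size polynomial in $\sigma$, such that $P$ has an integral point if and only if $P_0:=P\cap[-N,N]^n$ has one. A rational affine subspace is \emph{valid} if it contains $P_0\cap\Z^n$.

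\begin{DE}
A \emph{chart} of dimension $d\geq0$ is an injective affine map $\psi:\R^d\to\R^n$ whose image $H$ is valid, such that $\psi(\Z^d)=H\cap\Z^n$ and the polytope $P_\psi:=\psi^{-1}(P_0)$ has dimension $d$. A \emph{thin direction} for $\psi$ is a nonzero $w\in\Z^d$ with
\[
\max_{y\in P_\psi}w^\top y-\min_{y\in P_\psi}w^\top y<1.
\]
\end{DE}

A chart has integral coefficients, so it maps $1/t$-integral points of $P_\psi$ to $1/t$-integral points of $P$. The next lemma stops the numbers from growing as we pass from one chart to another. Basis reduction was used for this purpose by Frank and Tardos~\cite{FrankTardos}.

\begin{LE}\label{chart}
There is a polynomial algorithm that, given $A,b$ and a valid subspace $H$, either correctly reports that $P\cap\Z^n=\emptyset$, or returns a chart with image contained in $H$. The size of the chart is bounded by a polynomial in $\sigma$ alone.
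\end{LE}
\begin{proof}
Compute an LLL-reduced basis $v^1,\dots,v^r$ of the lattice $\spn(H\times\{1\})\cap\Z^{n+1}$, with Gram--Schmidt vectors $\tilde v^1,\dots,\tilde v^r$. Let $j$ be the largest index with $\|\tilde v^j\|_2\le(n+1)N$, and let $j=0$ if there is none. Put
\[
H_1:=\{x:(x,1)\in\spn\{v^1,\dots,v^j\}\}\subseteq H.
\]
A lattice vector whose last nonzero coefficient has index $i$ has length at least $\|\tilde v^i\|_2$. For $z\in P_0\cap\Z^n$ the lattice vector $(z,1)$ has length at most $(n+1)N$, so $z\in H_1$. Furthermore $\|v^i\|_2\le2^{n/2}(n+1)N$ for $i\le j$. Thus $H_1$ has a description of size polynomial in $\sigma$.

From this description, compute $H_2:=\aff(P_0\cap H_1)$ by linear programming. It contains $P_0\cap\Z^n$. Using the Hermite normal form, we either find that $H_2\cap\Z^n=\emptyset$, in which case $P\cap\Z^n=\emptyset$, or we find an affine bijection $\psi:\R^d\to H_2$ with $\psi(\Z^d)=H_2\cap\Z^n$. In the second case $\psi$ is a chart. It was computed in polynomial time from data of size polynomial in $\sigma$.
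\end{proof}

Let $\psi$ be such a chart. The full-dimensional polytope $P_\psi$ contains a ball of radius $2^{-\sigma^{O(1)}}$, so every thin direction $w$ has size polynomial in $\sigma$. Moreover, all integral points of $P_\psi$ lie on the hyperplane
\[
\{y:w^\top y=\lfloor\textstyle\max_{y'\in P_\psi}w^\top y'\rfloor\}.
\]
The image of this hyperplane under $\psi$ is therefore a valid subspace of dimension $d-1$.

A \emph{descent} for $P$ starts with $H=\R^n$. It then alternates between applying Lemma~\ref{chart} and using a thin direction to produce the next valid subspace. A descent uses at most $n$ thin directions. Once these are supplied, it can be carried out and checked in time polynomial in $\sigma$.

\subsection{Certificate of nearly least precision}

A \emph{descent certificate} for $P$ is a list of thin directions whose descent ends with the report that $P\cap\Z^n=\emptyset$. No polyhedron with an integral point has such a certificate.

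\begin{theorem}\label{certificate}
Let $t\ge2n$ be an integer. If $P$ has no $1/t$-integral point, then $P$ has a descent certificate.
\end{theorem}
\begin{proof}
It suffices to show that every chart $\psi$ has a thin direction, for then a descent can stop only with the desired report. Let $d$ be the dimension of $\psi$. By hypothesis $tP_\psi$ has no integral point. In particular $d\ge1$. The Flatness Theorem gives a nonzero $w\in\Z^d$ along which $tP_\psi$ has width less than $2d\le t$. This $w$ is a thin direction.
\end{proof}

\begin{CO}\label{conp}
For $g(n):=\lceil\log_p2n\rceil$, the problem $\Prec_p[g]$ is in $\NP\cap\coNP$. In particular, it is not NP-hard unless $\NP=\coNP$. Moreover, every system with a $p$-adic solution has one whose excess can be certified, in polynomial size, to be at most $g(n)$.
\end{CO}
\begin{proof}
We have $\xi_p(A,b)\le k$ if and only if $p^kP$ has an integral point, and then it has one of polynomial size. If $\xi_p(A,b)>k+g(n)$, then Theorem~\ref{certificate} applies to $p^kP$ with $t=p^{g(n)}$. The resulting descent certificate proves that $\xi_p(A,b)>k$.

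For the last statement, take a solution of precision $\xi:=\xi_p(A,b)$ and of polynomial size. One exists because $\xi$ is polynomially bounded \cite[Theorem 4.3]{ACGT}. If $\xi\le g(n)$, nothing more is needed. Otherwise, attach the descent certificate for $k=\xi-g(n)-1$.
\end{proof}

The constant $2n$ comes from the recent preprint of Wang and Xue~\cite{WX}. With the earlier flatness bound of Reis and Rothvoss~\cite{RR}, the same proof gives $g(n)=\log_pn+O(\log\log n)$. This still locates the threshold within $O(\log\log n)$ digits.

\section{Algorithms: precision and short vectors}\label{sec-alg}

Let $\gamma\ge1$ be a nondecreasing function. A \emph{$\gamma$-SVP oracle} takes a nonsingular $B\in\Z^{d\times d}$ and returns a nonzero vector of $B\Z^d$ whose Euclidean length is at most $\gamma(d)$ times the minimum. At the cost of a factor $2$, it also handles any lattice with a rational Gram matrix: factor that matrix as $LDL^\top$, and replace the square roots of the diagonal entries of $D$ by nearby rationals.

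\subsection{From short vectors to small excess}

\begin{theorem}\label{algorithm}
Given a $\gamma$-SVP oracle and a system $Ax\le b$ with a $p$-adic solution, one can find in oracle polynomial time a $p$-adic solution of excess at most
\[
G:=\lceil\log_p(8n^4\gamma(n)^2)\rceil.
\]
\end{theorem}
\begin{proof}
By also running the LLL algorithm and keeping the shorter answer, we may assume that $\gamma(d)\le2^d$. Write $\gamma:=\gamma(n)$.

\begin{claim*}
Given a chart $\psi$, we can find in oracle polynomial time either a thin direction, or a $p$-adic point of $P_\psi$ of precision at most $G$.
\end{claim*}
\begin{cproof}
If $\psi$ has dimension $d=0$, the only point of $P_\psi$ will do. Otherwise, compute a rational point $c$ and a rational inner product on $\R^d$ whose norm satisfies
\[
\{y:\|y-c\|\le1\}\subseteq P_\psi\subseteq\{y:\|y-c\|\le2d^2\}.
\]
Lengths, projections and duals refer to this inner product.

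We construct linearly independent $v^1,\dots,v^d\in\Z^d$ in turn. Let $L_i$ be the projection of $\Z^d$ orthogonal to $v^1,\dots,v^{i-1}$. Call the oracle on $L_i$ and on its dual, obtaining nonzero vectors $\tilde v^i$ and $u$. By Minkowski's theorem,
\[
\|\tilde v^i\|\,\|u\|\le4\gamma^2d.
\]
The functional $y\mapsto\langle u,y\rangle$ is integral on $\Z^d$, so it equals $w^\top y$ for a nonzero $w\in\Z^d$. If $4d^2\|u\|<1$, then $w$ is a thin direction and we stop. Otherwise $\|\tilde v^i\|\le16\gamma^2d^3$. Lift $\tilde v^i$ to $v^i\in\Z^d$, and reduce it by nearest-plane rounding against $v^1,\dots,v^{i-1}$. Then $\|v^i\|\le16\gamma^2d^4$, so all vectors keep polynomial size.

Suppose that we obtain all $d$ vectors. Let $k\ge0$ be least with $p^k\ge\frac12(\sum_i\|\tilde v^i\|^2)^{1/2}$. Then $k\le G$. Nearest-plane rounding finds $z\in\Z^d$ with $\|z-p^kc\|\le p^k$, and so $z/p^k\in P_\psi$.
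\end{cproof}

For $j=0,1,2,\dots$, run a descent for $p^jP$, applying the claim to each chart. The descent either reports that $p^jP$ has no integral point, or is interrupted by a point $x\in p^jP$ of precision at most $G$. The second outcome occurs for some $j\le\xi_p(A,b)$, and this number is polynomially bounded \cite[Theorem 4.3]{ACGT}. At the first such $j$, return $x/p^j$. Its precision is at most $\xi_p(A,b)+G$.
\end{proof}

Slide reduction~\cite{GN} with logarithmic block size, using~\cite{MV} within blocks, achieves $\gamma(n)=2^{O(n\log\log n/\log n)}$ in polynomial time. We obtain a guarantee that does not depend on the entries of the system.

\begin{CO}
A $p$-adic solution of excess $O(n\log\log n/\log n)$ can be found in polynomial time, whenever a $p$-adic solution exists.\qed
\end{CO}

\subsection{From small excess to short vectors}\label{sec-converse}

For the converse we exclude the zero vector by a congruence, as in the reduction of Goldreich, Micciancio, Safra and Seifert~\cite{GMSS}. We take the modulus coprime to $p$, so that clearing denominators cannot produce zero.

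\begin{theorem}\label{converse}
Given an oracle that returns $p$-adic solutions of excess at most $g(n)$, one can solve SVP in dimension $d$ within a factor $2\sqrt d\,p^{g(d)}$ in oracle polynomial time.
\end{theorem}
\begin{proof}
Let $\lambda\ge1$ be the minimum length of a nonzero vector of $B\Z^d$. Pick $q\in\{2,3\}\setminus\{p\}$, and let $\phi_i:\R^d\to\R^d$ replace the coordinate $x_i$ by $qx_i+1$. For each $i\in[d]$, and each power of two $r$ with $1\le r\le2\|Be_1\|_2$, consider the system
\[
-r\1\le B\phi_i(x)\le r\1.
\]
It is full-dimensional, so it has a $p$-adic solution. Suppose the oracle returns $x$, of precision $k$. Then $y:=p^k\phi_i(x)$ is integral and $y_i\equiv p^k\not\equiv0\pmod q$. Hence $By$ is a nonzero lattice vector, of length at most $\sqrt d\,p^kr$. We return the shortest of these vectors.

Let $By^*$ have length $\lambda$, with $y^*\in\Z^d$. Some entry $y^*_i$ is not divisible by $q$, and after negating $y^*$ if necessary, $y^*_i\equiv1\pmod q$. For this $i$, and the $r$ with $\lambda\le r<2\lambda$, the system has the integral solution $\phi_i^{-1}(y^*)$. For that system $k\le g(d)$, and the theorem follows.
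\end{proof}

\begin{CO}
Let $g(n)\ge\log_22n$ be nondecreasing. Excess $O(g(n))$ can be guaranteed in polynomial time if and only if SVP can be solved within a factor $2^{O(g(n))}$ in polynomial time.\qed
\end{CO}

\section{Bounding the excess from below}\label{sec-hard}

Could $2n$ in Theorem~\ref{certificate} be lowered substantially by using some other kind of certificate? The following theorem will show that this is unlikely. It treats all denominators at once.

\begin{theorem}\label{reduction}
There are an absolute constant $C\in\Z_{\geq1}$ and a deterministic algorithm with the following property. The input is an integer $t\ge1$ and a 3-CNF formula $\Phi$ with at most $s$ variables and at most $s$ clauses, where $s\ge2$. In time $(st)^{O(1)}$, the algorithm outputs a system $Ax\le b$ in at most $ts^C$ variables, with integral entries of absolute value at most $s^C$, such that:
\begin{enumerate}[\;\;(a)]
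\item if $\Phi$ is satisfiable, then the system has a $0,1$ solution;
\item if $\Phi$ is unsatisfiable, then the system has no rational solution of denominator at most $t$.
\end{enumerate}
\end{theorem}

The proof has two steps. First, we associate with $\Phi$ a family of $s^{O(1)}$ tables, each with $(st)^{O(1)}$ entries. We show that nearly consistent distributions of small support on these tables yield a satisfying assignment. Recovering an assignment from short local lists is a familiar strategy~\cite{BK}, and Hair and Sahai~\cite{HS} also use algebraic expansion to follow most members of a list from one table to another. Our tables are arranged along a binary tree, and their number does not grow with $t$.

Using one variable per table entry would cost a large power of $t$. In the second step, we therefore introduce variables only for the cells of a hashed summary of each table, in the manner of the count-min sketch~\cite{CM}. The entries themselves index inequalities, which do not count towards $n$. We show that every solution of small denominator determines the required distributions.

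\subsection{Two families of hash functions}

The first family consists of linear maps that are nearly injective on any small set.

\begin{LE}\label{linear-hash}
Let $s,K,1/\eta\ge2$ be integers, and let $r$ be the least power of two with $r\ge s\lceil\log_2K\rceil/\eta$. In time $r^{O(1)}$ one can construct $r^2$ linear maps $G:\F_2^s\to\F_2^\ell$, where $2^\ell\le(Kr)^2$, with the following property. For every random variable $X$ supported on a set $T\subseteq\F_2^s$ of size at most $K$, there are a map $G$ in the family and a function $D:\F_2^\ell\to T$ with
\[
\Pr[D(G(X))\ne X]\le\eta.
\]
\end{LE}
\begin{proof}
Apply the Expander Theorem with $q:=r^2$ and $\kappa:=\lceil\log_rK\rceil$, and restrict the maps $G_y$, $y\in\F_q$, to polynomials with coefficients in $\F_2$. They are $\F_2$-linear because $r$ is a power of two. Their target $\F_q^\kappa$ has size $r^{2\kappa}\le(Kr)^2$. Since $sr\kappa\le\eta q$, the average of $|G_y(S)|$ over $y$ is at least $(1-\eta)|S|$ whenever $|S|\le K$.

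List $T$ as $x^1,\dots,x^k$, with probabilities $a_1\ge\dots\ge a_k$, and put $a_{k+1}:=0$. Let $D_y$ send each string to its first preimage under $G_y$ in this list, or to $x^1$ if there is none. Among $x^1,\dots,x^i$, exactly $|G_y(\{x^1,\dots,x^i\})|$ are decoded correctly. Thus
\[
\Pr[D_y(G_y(X))=X]=\sum_{i=1}^k(a_i-a_{i+1})\,|G_y(\{x^1,\dots,x^i\})|.
\]
The average of this over $y$ is at least $(1-\eta)\sum_i(a_i-a_{i+1})i=1-\eta$.
\end{proof}

The second family has a weaker property, but its range is only linear in $K$. The use of dispersers to obtain matchings in the proof is borrowed from work on short descriptions of strings; see~\cite{Zimand}.

\begin{LE}\label{hall-hash}
There is an absolute constant $a\in\Z_{\ge1}$ such that the following holds for all integers $W\ge2$ and $K\ge1$. Let $M:=KW^a$. There is a nonempty family $\cH$ of at most $W^a$ maps $h:\{0,1\}^W\to[M]$, computable in polynomial time, such that
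\[
\sum_{v\in T}\min_{h\in\cH}\mu_h(h(v))\le W^a
\]
for every $T\subseteq\{0,1\}^W$ with $|T|\le2K$ and all probability distributions $\mu_h$, $h\in\cH$, on $[M]$.
\end{LE}
\begin{proof}
For each $j\le W$ with $2^j\le2K$, take the map $\Gamma_j$ from the Disperser Theorem. Let $\cH$ consist of all the maps $\Gamma_j(\cdot,y)$. A set of $2^j$ strings has at most $2^jd_j$ images under $\Gamma_j$, so $M_j\le2^{j+1}d_j\le KW^{O(1)}$. Also $|\cH|\le W^{O(1)}$.

Join each $v\in T$ to the pairs $(h,h(v))$, $h\in\cH$. Let $\Lambda:=\lceil4W^3/c_0\rceil$. For a nonempty $S\subseteq T$, choose $j$ with $2^j\le|S|<2^{j+1}$. Then $S$ has at least $M_j/2\ge|S|/\Lambda$ neighbours. By Hall's theorem, we can assign to each $v\in T$ one of its neighbours so that no pair is used more than $\Lambda$ times. The sum in the statement is therefore at most $\Lambda\sum_h\sum_{\beta\in[M]}\mu_h(\beta)=\Lambda|\cH|$. The lemma follows by choosing $a$ large enough.
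\end{proof}

We now fix the parameters for Theorem~\ref{reduction}. If $t\ge2^s$, we decide $\Phi$ by exhaustive search and output a trivial system. So assume $t<2^s$. After increasing $s$ by at most a constant factor, we may assume that it is a sufficiently large power of two, and that $\Phi$ has variable set $[s]$. Put
\begin{equation}\label{parameters}
\eta:=\frac1{4s^3},\qquad W:=s^2,\qquad Q:=\frac{8W^{a+2}}{\eta},\qquad K:=tQ.
\end{equation}
Note that $Q$ is a power of two and $Q=s^{O(1)}$. Take the two families above for these parameters. Since $\log_2K=O(s)$, we have $r=O(s^5)$ and $\ell=O(s)$. Hence
\begin{equation}\label{sizes}
8\ell\le W,\qquad 2^{\ell}=(st)^{O(1)},\qquad M=t\cdot s^{O(1)}.
\end{equation}

\subsection{From local distributions to a satisfying assignment}

A \emph{block} is an interval obtained from $[s]$ by repeated halving. We use two kinds of \emph{probes}. A probe $f$ assigns a value $f(x)\in\{0,1\}^\ell$ to each $x\in\{0,1\}^I$, for every block $I$.
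\begin{itemize}
\item Each map $G$ from Lemma~\ref{linear-hash} is a \emph{linear probe}. It is applied to $x$ extended by zeros.
\item Each clause gives a \emph{clause probe}. Its value is $\1$ if $x$ makes true some literal of the clause whose variable is in $I$, and $\0$ otherwise.
\end{itemize}
If $x^0,x^1$ are the restrictions of $x$ to the halves of $I$, then $f(x)=f(x^0)*_ff(x^1)$. Here $*_f$ is addition modulo $2$ for a linear probe, and bitwise \textsc{or} for a clause probe.

For each block $I$ and probe $f$, introduce an unknown $Z_{I,f}\in\{0,1\}^\ell$, which we call a \emph{symbol}. There are $s^{O(1)}$ symbols. Consider the following rules.
\begin{enumerate}[\;\;(R1)]
\item If $|I|=1$ and $f,f'$ are probes, then $(Z_{I,f},Z_{I,f'})=(f(x),f'(x))$ for some $x\in\{0,1\}^I$.
\item If $I$ has halves $I_0,I_1$ and $f$ is a probe, then $Z_{I,f}=Z_{I_0,f}*_fZ_{I_1,f}$.
\item If $f$ is a clause probe, then $Z_{[s],f}=\1$.
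\end{enumerate}
If $x$ satisfies $\Phi$, then setting $Z_{I,f}:=f(x_I)$ obeys all the rules.

A \emph{view} is a set of at most eight symbols. An assignment to a view is \emph{admissible} if it obeys every rule whose symbols all belong to the view.

\begin{DE}
A \emph{local solution} consists of a probability distribution $\pi_V$ for each view $V$, supported on at most $K$ admissible assignments, such that for all views $U\subseteq V$, the marginal of $\pi_V$ on $U$ is within total variation distance $\eta$ of $\pi_U$.
\end{DE}

\begin{LE}\label{local-global}
If there is a local solution, then $\Phi$ is satisfiable.
\end{LE}
\begin{proof}
Let $e_0:=0$ and $e_j:=4e_{j-1}+7\eta$, so that $e_j=\frac73(4^j-1)\eta$.

\begin{claim*}
For each block $I$ of size $2^j$, there are a linear probe $G$ and a function $D:\{0,1\}^\ell\to\{0,1\}^I$ such that, for every probe $f$,
\[
\Pr\bigl[Z_{I,f}\ne f(D(Z_{I,G}))\bigr]\le e_j
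\]
under the distribution of the view $\{Z_{I,G},Z_{I,f}\}$.
\end{claim*}
\begin{cproof}
For $j=0$, apply Lemma~\ref{linear-hash} to the uniform distribution on the two elements of $\{0,1\}^I$. As $\eta<\frac12$, we get $D(G(x))=x$ for both elements. The claim now follows from (R1).

Let $j\ge1$. Take $(G_0,D_0)$ and $(G_1,D_1)$ for the halves $I_0,I_1$ of $I$ by induction, and put
\[
U:=\{Z_{I_0,G_0},Z_{I_1,G_1}\},\qquad X^i:=D_i(Z_{I_i,G_i}),\qquad X:=(X^0,X^1)\in\{0,1\}^I.
\]
Under $\pi_U$, the variable $X$ takes at most $K$ values. Lemma~\ref{linear-hash} gives $G$ and $D$ such that $D(G(X))\ne X$ has probability at most $\eta$ under $\pi_U$.

Now fix a probe $f$, and consider the view
\[
V:=U\cup\{Z_{J,f'}:J\in\{I_0,I_1,I\},\ f'\in\{G,f\}\}.
\]
Under $\pi_V$, the event $D(G(X))\ne X$ has probability at most $2\eta$. Each of the four events $Z_{I_i,f'}\ne f'(X^i)$, for $i\in\{0,1\}$ and $f'\in\{G,f\}$, has probability at most $e_{j-1}+\eta$. If none of these five events occurs, then (R2) gives $Z_{I,G}=G(X)$ and $Z_{I,f}=f(X)$, whence $Z_{I,f}=f(D(Z_{I,G}))$. Passing from $V$ to $\{Z_{I,G},Z_{I,f}\}$ costs a further $\eta$. The total is $4e_{j-1}+7\eta=e_j$.
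\end{cproof}

Apply the claim to $I=[s]$, for which $4^j=s^2$. Draw $Z_{[s],G}$ from the distribution of the view $\{Z_{[s],G}\}$. By (R3), the assignment $D(Z_{[s],G})$ violates any given clause with probability at most $e_j+\eta\le3s^2\eta$. There are at most $s$ clauses, and $3s^3\eta<1$. So with positive probability this assignment satisfies $\Phi$.
\end{proof}

\subsection{The linear system}

Think of each symbol as $\ell$ unknown bits. A \emph{record} is a set of bits consisting of at most seven whole symbols and the first $i$ bits of one more symbol, for some $0\le i\le\ell$. There are $s^{O(1)}$ records, and each has at most $8\ell\le W$ bits. Every view is a record.

A \emph{step} is a pair of records $R\subset R'$ with $|R'|=|R|+1$. For $v\in\{0,1\}^R$, we write $v0$ and $v1$ for its two extensions to $R'$. Every record can be reached from $\emptyset$ in at most $W$ steps. Likewise, if $U\subseteq V$ are views, then $V$ can be reached from $U$ in at most $W$ steps.

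We identify $v\in\{0,1\}^R$ with a string of length $W$, by listing its bits in a fixed order and padding with zeros. For $\alpha\in\F_Q$, let $v[\alpha]:=\sum_{i=1}^Wv_i\alpha^{i-1}\in\F_Q$. Two distinct assignments to $R$ agree at fewer than $W$ points $\alpha$.

The variables of our system are
\[
u(R,h,\alpha,\beta,\zeta),\qquad R\text{ a record},\quad h\in\cH,\quad \alpha,\zeta\in\F_Q,\quad\beta\in[M].
\]
Informally, this is the probability that an assignment $v$ to $R$ has $h(v)=\beta$ and $v[\alpha]=\zeta$. For $\beta\in[M]$ and $v\in\{0,1\}^R$, define the linear forms
\begin{align*}
\mu_{R,h}(\beta)&:=\frac1Q\sum_{\alpha,\zeta}u(R,h,\alpha,\beta,\zeta),\\
\up_{R,h}(v)&:=\frac1Q\sum_{\alpha}u(R,h,\alpha,h(v),v[\alpha]),\\
\lo_{R,h}(v)&:=\up_{R,h}(v)-\frac WQ\,\mu_{R,h}(h(v)).
\end{align*}
These are abbreviations and add no variables. The last two serve as upper and lower estimates for the probability of $v$. The system is
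\begin{align}
u\ge\0,\qquad\sum_{\beta,\zeta}u(R,h,\alpha,\beta,\zeta)&=1,\label{S0}\\
\up_{\emptyset,h}(\emptyset)&=1,\label{S1}\\
\lo_{R,h}(v)&\le\up_{R',h_0}(v0)+\up_{R',h_1}(v1),\label{S2}\\
\sum_{i\in B}\lo_{R',h_i}(vi)&\le\up_{R,h}(v),\label{S3}\\
\lo_{V,h}(v)&\le0.\label{S4}
\end{align}
Here $h,h_0,h_1$ range over $\cH$. We impose \eqref{S0} for all $R$ and $\alpha$. We impose \eqref{S2} and \eqref{S3} for all steps $R\subset R'$, all $v\in\{0,1\}^R$ and all $B\subseteq\{0,1\}$. We impose \eqref{S4} for all views $V$ and all inadmissible assignments $v$ to $V$.

\begin{LE}\label{complete}
If $\Phi$ is satisfiable, then \eqref{S0}--\eqref{S4} has a $0,1$ solution.
\end{LE}
\begin{proof}
Let $z$ be an assignment to all symbols that obeys the rules, and let $z_R$ be its restriction to $R$. Set $u(R,h,\alpha,\beta,\zeta)$ to $1$ if $(\beta,\zeta)=(h(z_R),z_R[\alpha])$, and to $0$ otherwise. Then \eqref{S0} holds. Also $\up_{R,h}(z_R)=1$, which gives \eqref{S1}.

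Let $v\ne z_R$. If $h(v)\ne h(z_R)$, then $\lo_{R,h}(v)=0$. If $h(v)=h(z_R)$, then $\mu_{R,h}(h(v))=1$ and $\up_{R,h}(v)<W/Q$, so $\lo_{R,h}(v)<0$. Thus, for every $v$, the indicator of $v=z_R$ lies between $\lo_{R,h}(v)$ and $\up_{R,h}(v)$. The indicators satisfy the relations \eqref{S2}--\eqref{S4}, so these inequalities hold.
\end{proof}

\subsection{From small denominators to local distributions}

\begin{LE}\label{sound}
If \eqref{S0}--\eqref{S4} has a rational solution of denominator $\tau\le t$, then there is a local solution.
\end{LE}
\begin{proof}
Evaluate the linear forms at this solution, and put
\[
\lambda_R(v):=\min_{h\in\cH}\up_{R,h}(v),\qquad
\varepsilon_R(v):=\frac WQ\min_{h\in\cH}\mu_{R,h}(h(v)).
\]
Each $\lambda_R(v)$ is a nonnegative integer multiple of $1/(\tau Q)$, and $\lambda_\emptyset(\emptyset)=1$. For an $h$ attaining the second minimum, we have $\lo_{R,h}(v)\ge\lambda_R(v)-\varepsilon_R(v)$. The hash functions in \eqref{S2}--\eqref{S4} may be chosen separately for each term. Hence
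\begin{align}
\lambda_R(v)-\varepsilon_R(v)&\le\lambda_{R'}(v0)+\lambda_{R'}(v1),\label{F1}\\
\sum_{i\in B}\bigl(\lambda_{R'}(vi)-\varepsilon_{R'}(vi)\bigr)&\le\lambda_R(v),\label{F2}\\
\lambda_V(v)&\le\varepsilon_V(v)\qquad\text{for inadmissible }v.\label{F3}
\end{align}
By \eqref{S0}, each $\mu_{R,h}$ is a probability distribution on $[M]$. Lemma~\ref{hall-hash} therefore gives
\begin{equation}\label{error}
\sum_{v\in T}\varepsilon_R(v)\le\delta:=\frac{W^{a+1}}Q\qquad\text{for all }T\subseteq\{0,1\}^R\text{ with }|T|\le2K.
\end{equation}

\begin{claim}\label{mass}
If $T\subseteq\{0,1\}^R$ and $|T|\le2K$, then $\sum_{v\in T}\lambda_R(v)\le1+|R|\delta$.
\end{claim}
\begin{cproof}
This holds for $R=\emptyset$. Let $R\subset R'$ be a step, let $T'\subseteq\{0,1\}^{R'}$ have size at most $2K$, and let $T$ be the set of restrictions to $R$ of its members. Sum \eqref{F2} over $v\in T$, with $B=\{i:vi\in T'\}$. By \eqref{error}, we get $\sum_{T'}\lambda_{R'}\le\sum_T\lambda_R+\delta$. The claim follows by induction on the number of steps.
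\end{cproof}

A \emph{weighting} of $R$ is a function $\rho:\{0,1\}^R\to\frac1{\tau Q}\Z_{\ge0}$ with $\rho\le\lambda_R$ and $\sum_v\rho(v)\le1$. Its \emph{deficit} is $1-\sum_v\rho(v)$. The support of a weighting has size at most $\tau Q\le K$. This is where the bound on the denominator is used.

\begin{claim}\label{extend}
Let $R\subset R'$ be a step and let $\rho$ be a weighting of $R$. Then $R'$ has a weighting $\rho'$ whose marginal on $R$ is pointwise at most $\rho$, and whose deficit exceeds that of $\rho$ by at most $\delta$.
\end{claim}
\begin{cproof}
For each $v$, choose nonnegative multiples $\rho'(vi)\le\lambda_{R'}(vi)$ of $1/(\tau Q)$ such that
\[
\rho'(v0)+\rho'(v1)=\min\{\rho(v),\ \lambda_{R'}(v0)+\lambda_{R'}(v1)\}.
\]
By \eqref{F1}, the right-hand side is at least $\rho(v)-\varepsilon_R(v)$. Now apply \eqref{error} to the support of $\rho$.
\end{cproof}

\begin{claim}\label{unique}
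If $\rho,\rho'$ are weightings of $R$ with deficits $e,e'$, then $\|\rho-\rho'\|_1\le2W\delta+e+e'$.
\end{claim}
\begin{cproof}
The function $\max\{\rho,\rho'\}$ is at most $\lambda_R$, and its support has size at most $2K$. By Claim~\ref{mass}, its sum is at most $1+W\delta$. Now use $|\rho-\rho'|=2\max\{\rho,\rho'\}-\rho-\rho'$.
\end{cproof}

Put $\theta:=(W+1)\delta$. By \eqref{parameters}, $\theta\le\eta/4$. For each view $V$, start with the weighting of $\emptyset$ of deficit zero, and extend it to $V$ by Claim~\ref{extend}. Then set it to zero on inadmissible assignments. By \eqref{F3} and \eqref{error}, this removes weight at most $\delta$. The result is a weighting $\rho_V$ of deficit at most $\theta$. Scale it to a probability distribution $\pi_V$. Then $\pi_V$ is supported on at most $K$ admissible assignments, and $\|\pi_V-\rho_V\|_1\le\theta$.

It remains to compare views $U\subseteq V$. Extend $\rho_U$ to a weighting $\rho'$ of $V$ by Claim~\ref{extend}. Its deficit is at most $2\theta$, and its marginal on $U$ is within $\ell_1$-distance $\theta$ of $\rho_U$. By Claim~\ref{unique}, $\|\rho_V-\rho'\|_1\le5\theta$. Taking marginals does not increase $\ell_1$-distances. So the marginal of $\pi_V$ on $U$ is within $\ell_1$-distance
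\[
\theta+5\theta+\theta+\theta=8\theta
\]
of $\pi_U$. The total variation distance is at most $4\theta\le\eta$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{reduction}]
Output the system \eqref{S0}--\eqref{S4}, multiplied by $Q^2$, with each equation written as two inequalities. Its entries are integers of absolute value $s^{O(1)}$. There are $|\cH|Q^2M$ variables for each of the $s^{O(1)}$ records. By \eqref{sizes}, this makes $t\cdot s^{O(1)}$ variables. Each record has at most $2^{8\ell}=(st)^{O(1)}$ assignments, so all constraints can be listed in time $(st)^{O(1)}$. Part (a) is Lemma~\ref{complete}. Part (b) follows from Lemmas~\ref{sound} and~\ref{local-global}.
\end{proof}

\subsection{The threshold}

We can now match Corollary~\ref{conp}. For $c>0$, let
\[
g_c(n):=\max\{0,\ \log_pn-c\log_p\log_22n\}.
\]

\begin{theorem}\label{threshold}
The following statements hold for every prime $p$, even for instances with $k=0$.
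\begin{enumerate}[\;\;(a)]
\item For every $0<\epsilon<1$, the problem $\Prec_p[(1-\epsilon)\log_pn]$ is NP-hard under deterministic many-one reductions.
\item Unless $\NP\subseteq\mathrm{SUBEXP}$, there is a constant $c$ such that $\Prec_p[g_c]$ has no polynomial algorithm.
\item Unless $\coNP\subseteq\mathrm{NSUBEXP}$, there is a constant $c$ such that $\Prec_p[g_c]$ is not in $\coNP$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{reduction} with $t=p^j$, for an integer $j$ chosen below. Add variables fixed to zero until $n=p^js^C$. Test whether the system has a $p$-adic solution, using the polynomial algorithm of~\cite{ACGT}. If it does not, then $\Phi$ is unsatisfiable, and we output the \textsc{no} instance $px=1$. Otherwise we keep the system. Then $\xi_p(A,b)=0$ if $\Phi$ is satisfiable, and $\xi_p(A,b)>j$ if not. This reduces 3-SAT to each of the problems $\Prec_p[g]$ in the statement, provided that $g(n)\le j$.

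{\bf (a)} Let $j$ be least with $p^j\ge s^{\lceil C/\epsilon\rceil}$. The reduction takes polynomial time, and
\[
(1-\epsilon)\log_pn\le(1-\epsilon)(1+\epsilon)j\le j.
\]

{\bf (b), (c)} Fix a rational $\delta>0$, and let $j:=\lceil s^\delta\rceil$ and $c:=C/\delta$. Since $\log_22n\ge s^\delta$, we have $c\log_p\log_22n\ge C\log_ps$, and so $g_c(n)\le j$. The reduction takes time $2^{O(s^\delta)}$. If $\Prec_p[g_c]$ has a polynomial algorithm for every $c$, then 3-SAT is solvable in time $2^{O(s^\delta)}$ for every $\delta>0$. This gives $\NP\subseteq\mathrm{SUBEXP}$. In the same way, polynomial certificates for the \textsc{no} instances, for every $c$, give $\coNP\subseteq\mathrm{NSUBEXP}$.
\end{proof}

\section{Concluding remarks and future research}\label{sec-concl}

We have located the point at which the least precision of a $p$-adic linear program acquires a good characterization. It lies at $\log_pn$ digits, up to $O(\log\log n)$, under the assumption in Theorem~\ref{threshold}(c). The results were stated for feasible solutions. They apply equally to optimal solutions, since a $p$-adic program that attains its optimum does so on the optimal face of its linear relaxation~\cite{ACGT}.

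The same threshold governs the least denominator $\tau(P)$ of a point in a nonempty rational polyhedron $P=\{x:Ax\le b\}$, with no restriction on its prime factors. By Theorem~\ref{reduction}, it is NP-hard to distinguish $\tau(P)=1$ from $\tau(P)>n^{1-\epsilon}$. As in Theorem~\ref{threshold}(b), the problem remains intractable at $n/(\log n)^c$ for some $c$, unless $\NP\subseteq\mathrm{SUBEXP}$. In the other direction, suppose that $\tau(P)>(2n+2)T$ for a positive integer $T$. Then the polyhedron
\[
\{(x,x_0)\in\R^{n+1}:Ax\le x_0b,\ 1\le x_0\le T\}
\]
has no $\frac1{2n+2}$-integral point. Theorem~\ref{certificate} then certifies that $\tau(P)>T$.

Three questions remain. First, we have not determined what happens inside the window. Is $\Prec_p[g_c]$ in $\coNP$ for some small $c>0$? The proof of Theorem~\ref{certificate} cannot give this, because the flatness constant is at least $n$. Secondly, the system of Theorem~\ref{reduction} has a number of variables linear in $t$, but its number of inequalities is a higher power of $t$. Can both be made linear? Finally, Theorems~\ref{algorithm} and~\ref{converse} differ by a factor $2$ in the number of digits. Does a $\gamma$-SVP oracle suffice for excess $\log_p\gamma+O(\log n)$?

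\appendix

\section{Primer on lattices and expanders}\label{sec-primer}

\paragraph{Polyhedra.} A rational polyhedron with an integral point has one whose size is polynomial in the size of the defining system \cite[Section 17.1]{Schrijver}. The integral points of a rational affine space can be parametrized, or shown not to exist, in polynomial time \cite[Chapter 5]{Schrijver}. For a full-dimensional rational polytope in $\R^d$, one can compute in polynomial time an inscribed ellipsoid whose concentric enlargement by the factor $(d+1)\sqrt d\le2d^2$ contains the polytope \cite[Section 4.6]{GLS}.

\paragraph{Lattices.} Let $v^1,\dots,v^r$ be linearly independent, with Gram--Schmidt vectors $\tilde v^1,\dots,\tilde v^r$. If they form an LLL-reduced basis, then $\|v^i\|\le2^{(j-1)/2}\|\tilde v^j\|$ for $i\le j$~\cite{LLL}. For any point of their span, \emph{nearest-plane rounding} finds an integer combination of them within distance $\frac12(\sum_i\|\tilde v^i\|^2)^{1/2}$, whether or not they are reduced~\cite{Babai}. By Minkowski's theorem, a lattice $L$ of rank $r$ has a nonzero vector of length at most $\sqrt r\det(L)^{1/r}$. So the minimum lengths in $L$ and in its dual have product at most $r$.

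\begin{FT}[{Wang and Xue \cite[Theorem 1.1]{WX}}]
If a convex body $S\subseteq\R^d$ has no integral point in its interior, then some nonzero $w\in\Z^d$ satisfies
\[
\max_{y\in S}w^\top y-\min_{y\in S}w^\top y\le\frac{2d}{(d+1)^{1/d}}<2d.
\]
\end{FT}

Reis and Rothvoss~\cite{RR} proved the same statement with the bound $O(d\log^32d)$.

\paragraph{Expanders and dispersers.} These two theorems, together with Hall's theorem, are the only outside results used in the proof of Theorem~\ref{reduction}. The irreducible polynomials required can be found deterministically in polynomial time in characteristic two~\cite{Shoup}.

\begin{ET}[{Guruswami, Umans and Vadhan \cite[Theorem 3.3]{GUV}}]
Let $E\in\F_q[Y]$ be irreducible of degree $s$, and let $r\ge2$ and $\kappa\ge1$ be integers. For $F\in\F_q[Y]$ of degree less than $s$, put $F_i:=F^{r^i}\bmod E$. For $y\in\F_q$, put $G_y(F):=(F_0(y),\dots,F_{\kappa-1}(y))$. Then every set $S$ of at most $r^\kappa$ such polynomials satisfies
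\[
\sum_{y\in\F_q}|G_y(S)|\ge\bigl(q-(s-1)(r-1)\kappa\bigr)|S|.
\]
\end{ET}

\begin{DT}[{Ta-Shma, Umans and Zuckerman \cite{TUZ}; see also \cite[Theorem 3]{Zimand}}]
There is an absolute constant $c_0>0$ such that, for all integers $W\ge2$ and $0\le j\le W$, there is a map $\Gamma_j:\{0,1\}^W\times[d_j]\to[M_j]$, computable in time $W^{O(1)}$, with
\[
d_j\le W^{O(1)},\qquad M_j\ge c_02^jd_j/W^3,
\]
and $|\Gamma_j(S\times[d_j])|\ge M_j/2$ for every $S\subseteq\{0,1\}^W$ of size at least $2^j$.
\end{DT}

\end{document}
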